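# Mixture-size thresholds for variational inference in spike-and-slab regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $K$ product distributions can lower the reverse Kullback–Leibler error of mean field by at most $\log K$, and it can approximate a sparse posterior by listing supports. We determine how far these two benchmarks can be improved in two regimes of Gaussian regression with equal column norms, a Gaussian slab and prior inclusion probability $s/p$. First let $s$, the slab and the response be fixed, and let the empirical law of the $p$ columns converge. The best gain over mean field then has order $K/p$ for $2\le K\le p$. The optimal error converges to a staircase: its limit is $b_r$ throughout $p^r\ll K\ll p^{r+1}$, where $b_0>b_1>\cdots>0$ and $\log(1/b_r)\sim r\log r$. Next let $s\to\infty$ with $s=o(p)$, and draw $n$ observations from the model at a fixed signal-to-noise ratio $h$. For nearly isotropic designs with $n^2+\log p=o(s)$, the threshold for vanishing error is $\log K=\kappa(h)\,s\log(p/s)$ to first order. The constant $\kappa(h)\in(0,1)$ is explicit, whereas listing supports requires the constant one. If also $n\to\infty$, every mixture below the threshold is asymptotically singular to the posterior. All lower bounds on the error allow arbitrary product components.

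## 1 Introduction

When predictors greatly outnumber observations, each variable in a sparse model can have many substitutes. The posterior then gives each of them a small inclusion probability. Inclusions nevertheless remain dependent, because the selected variables must jointly fit the response. We ask how many product distributions must be mixed to reproduce this dependence.

Mean-field inference uses a single product and has good estimation properties in sparse regression (Carbonetto and Stephens, 2012; Ray and Szabó, 2022). Mixtures of $K$ products go back to Bishop et al. (1997) and Jaakkola and Jordan (1998), who observed that mixing gains at most $\log K$ in reverse Kullback–Leibler (KL) divergence. Li, Golub and Lu (2026) fit such mixtures to spike-and-slab posteriors. They bracket the best error between this information bound and the error of a list of supports. Their simulations fix the sample size and the prior expected model size while increasing $p$, and the objective gain is smaller at $p=100$ than at $p=10$. This scaling is our starting point.

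Other results on mixture size concern different targets or weaker notions of accuracy. Huix et al. (2024) give KL upper bounds for targets that are themselves Gaussian mixtures. Eldan (2020) and Austin (2020) decompose measures into components that are nearly products in a covariance or transportation sense. Wyner's (1975) common information determines the exponential mixture size for many independent copies of one law, and Liu et al. (2017) evaluate it for Gaussian vectors. These results do not give matching bounds for the single sparse posterior considered here.

Our analysis rests on a choice that each component makes for each selected variable. It can *pin* the variable by giving it a large inclusion probability, which costs a factor of about $p/s$ in mixture size. Otherwise the variable is selected by approximately Poisson sampling, and no amount of mixing removes the resulting fluctuations. The likelihood limits how much of this fluctuation the posterior can tolerate.

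For bounded expected model size and bounded response norm, we replace $\log K$ by $\log(1+CK/p)$. With a fixed response and a convergent column law, we show that this has the right order up to $K=p$. The limiting error then drops at every positive integer power of $p$ and is constant between them. For growing model size at fixed signal-to-noise ratio, we find the exact fraction of selected variables that must be pinned. The lower bound holds for every normalized design with $n=o\{s\log(p/s)\}$. A construction based on survey sampling attains it for nearly isotropic designs with $n^2+\log p=o(s)$.

## 2 Model and mixtures

### 2.1 Spike-and-slab regression

Let $X\in\mathbb R^{n\times p}$ have columns $X_j$ with $\|X_j\|=1$. The model is
$$
y\mid\beta\sim N_n(X\beta,I_n),\qquad \beta_j=\gamma_j\beta_j^+,\qquad \gamma_j\sim\operatorname{Bernoulli}(\omega),\qquad \beta_j^+\sim N(0,\tau^2), \tag{1}
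$$
where $\omega=s/p$ and all $\gamma_j,\beta_j^+$ are independent. Any common column norm and known noise variance reduce to this form by rescaling.

Write $z_j=(\gamma_j,\beta_j)$ and $S=\{j:\gamma_j=1\}$, and let $P$ be the prior of $z$. The posterior is $d\Pi=\mathcal Z^{-1}e^{-\ell}dP$, with $\ell=\|y-X\beta\|^2/2$. Total variation (TV) distance is the largest difference between event probabilities. Constants $c,C>0$ may change between lines.

### 2.2 Mixture family

Let $\mathcal P_K$ contain all mixtures of at most $K$ laws under which $z_1,\ldots,z_p$ are independent. Its subfamily $\mathcal Q_K$ has Gaussian active coefficients within each component, with free means and variances. We write $Q=\sum_kw_kQ_k$ and $\alpha_{kj}=Q_k(\gamma_j=1)\in[0,1]$, and put
$$
a_K=\inf_{Q\in\mathcal Q_K}\mathrm{KL}(Q\|\Pi).
$$
An optimal product $Q^*\in\mathcal P_1$ exists and belongs to $\mathcal Q_1$ (Appendix A.1). Propositions 2 and 3 of Li, Golub and Lu (2026) give
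$$
a_1-\log K\le a_K\le-\log\sum_{S\in\mathcal A}\Pi(S)e^{-d_S}. \tag{2}
$$
Here $\mathcal A$ is any list of at most $K$ supports, and $d_S\ge0$ is the mean-field error of the posterior conditional on $S$.

### 2.3 Pinned Cox processes

Represent $z$ by the point configuration $\zeta(z)=\{(X_j,\beta_j):j\in S\}$ in $\mathcal X=\mathbb S^{n-1}\times\mathbb R$. Configurations are finite counting measures with the weak topology. Put $Y(\zeta)=\sum_{(x,u)\in\zeta}ux$ and $\ell(\zeta)=\|y-Y(\zeta)\|^2/2$.

For a probability law $F$ on the sphere, let $P_\infty$ be the Poisson law with intensity $\mu=sF\otimes N(0,\tau^2)$, and let $d\Pi_\infty=\mathcal Z_\infty^{-1}e^{-\ell}dP_\infty$. Such compound Poisson regression priors appear in Wolpert et al. (2011).

For an integer $r\ge0$, let $\mathcal C_r$ contain the laws of all configurations $\xi+\eta$ of the following form. The pair $(\xi,\Lambda)$ is random, $\xi$ has at most $r$ points, and $\Lambda$ is a finite measure on $\mathcal X$. Given this pair, $\eta$ is Poisson with intensity $\Lambda$. Define
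$$
b_r=\inf_{Q\in\mathcal C_r}\mathrm{KL}(Q\|\Pi_\infty).
$$
Thus $\mathcal C_0$ consists of Cox processes, and $\mathcal C_r$ also allows $r$ pinned points. Closely related Poisson multi-Bernoulli mixtures are used in target tracking (Williams, 2015).

## 3 Construction

The following mixture pins a random subset of the active variables, favoring large coefficients. Fix $d,\epsilon>0$. With independent standard normal $Z_j$, extend the prior in (1), independently over $j$, by
$$
\theta_j=\beta_j^++\epsilon\tau Z_j,\qquad \rho_j=\min\{1,|\theta_j|/(d\tau)\},\qquad \xi_j\sim\operatorname{Bernoulli}(\gamma_j\rho_j).
$$
The component label is $L=(\theta_j,\xi_j)_{j\le p}$. The conditional law $P_L$ of $z$ belongs to $\mathcal Q_1$. Its inclusion probabilities are one when $\xi_j=1$ and $\omega(1-\rho_j)/(1-\omega\rho_j)$ otherwise. Its active laws are $N\{\theta_j/(1+\epsilon^2),\,\epsilon^2\tau^2/(1+\epsilon^2)\}$.

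The label determines an unbiased estimate of $X\beta$ and its error covariance,
$$
\widehat Y=\sum_j\frac{\xi_j\theta_j}{\rho_j}X_j,\qquad V=\operatorname{Cov}(\widehat Y-X\beta).
$$
This is the estimator of Horvitz and Thompson (1952) under the threshold sampling rule of Duffield et al. (2005). If $V\prec I_n$, introduce a surrogate response
$$
y'\mid L,z\sim N_n(\widehat Y,I_n-V). \tag{3}
$$
Draw $K$ labels independently from the law of $L$ given $y'=y$, and average their products $P_L$.

The sampling error in $\widehat Y$ takes the place of part of the regression noise. Increasing $d$ pins fewer variables, until the sampling error uses all the noise variance. Theorem 3 shows that, under its conditions, no mixture of products has a smaller size exponent.

## 4 Theoretical analysis

We first sharpen the information bound and then treat bounded and growing model sizes. Proofs are in Appendix B.

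### 4.1 Mixture capacity

**Theorem 1 (Linear gain).** *Fix $s,\tau,B>0$. There are $c,C,p_0$, depending only on these values, such that for all $n$, all $p\ge p_0$, all designs with unit columns, all $\|y\|\le B$ and all $Q\in\mathcal P_K$,*
$$
\mathrm{KL}(Q\|\Pi)\ge a_1+c\,\mathrm{KL}(Q\|Q^*)-\log(1+CK/p).
$$

By Pinsker's inequality, every mixture that improves on $Q^*$ is within TV distance $C\sqrt{K/p}$ of it. With $K=o(p)$, such a mixture therefore changes no event probability in the limit. This applies equally to joint, frozen and stagewise fitting.

### 4.2 Bounded model size

**Assumption 1 (Fixed sparsity).** The values $n,y,s,\tau$ are fixed, $p\to\infty$, and the empirical law of $X_1,\ldots,X_p$ converges weakly to $F$.

The sphere is compact, so every sequence of designs with fixed $n$ satisfies the last condition along a subsequence.

**Theorem 2 (Staircase).** *Under Assumption 1, the following hold for every integer $r\ge0$.*

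1. *Suppose $K/p^{r+1}\to0$ and, if $r\ge1$, also $K/p^r\to\infty$. Then $a_K\to b_r$. The optimal error over $\mathcal P_K$ has the same limit.*
2. *The heights satisfy $b_r>b_{r+1}>0$.*
3. *For a constant $C$ independent of $r$,*
$$
\tfrac14\Pi_\infty\{|\zeta|\ge r+C(1+r)^{2/3}\}\le b_r\le-\log\Pi_\infty(|\zeta|\le r).
$$
*In particular, $\log(1/b_r)\sim r\log r$ as $r\to\infty$.*

No polynomial number of components gives vanishing error, although the posterior model size has bounded expectation. Increasing $K$ from $p^{1.01}$ to $p^{1.99}$ gains nothing in the limit. The least $r$ with $b_r\le\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. To first order, this is also the exponent needed to list supports of total mass $1-\varepsilon$.

**Corollary 1 (Exact order).** *Under Assumption 1, there are $c,C>0$ such that $cK/p\le a_1-a_K\le CK/p$ for all large $p$ and all $2\le K\le p$.*

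### 4.3 Growing model size

**Assumption 2 (Fixed signal-to-noise ratio).** We have $s\to\infty$, $s/p\to0$ and $\tau^2=hn/s$ for fixed $h>0$. The design is deterministic, $n$ may vary, and $(z,y)$ is drawn from (1).

Thus $\mathbb E\|X\beta\|^2=hn$. Put $H=\log(p/s)$. For standard normal $Z$, define $\delta>0$ and $\kappa=\kappa(h)\in(0,1)$ by
$$
h\,\mathbb E\{|Z|(\delta-|Z|)_+\}=1,\qquad \kappa=\mathbb E\min\{1,|Z|/\delta\}. \tag{4}
$$
The first expectation increases continuously from zero to infinity with $\delta$, so the solution is unique. Write $T_K=\inf_{Q\in\mathcal P_K}\mathrm{TV}(Q,\Pi)$, where $Q$ may depend on $y$.

**Theorem 3 (Size threshold).** *Under Assumption 2, let $t\ge0$ be fixed.*

1. *If $n=o(sH)$, $t<\kappa$ and $\log K\le tsH$, then*
$$
\liminf\mathbb E\,T_K\ge\frac16\Big(\frac{\kappa-t}{1-t}\Big)^2.
$$
*If also $p^{-1}\|XX^\top\|_F\to0$, then $T_K\to1$ in probability.*
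2. *If $n^2+\log p=o(s)$, $\|XX^\top\|_{\mathrm{op}}\le\{1+o(1)\}p/n$, $t>\kappa$ and $\log K\ge tsH$, then $a_K\to0$ in probability. The construction in Section 3 achieves this for suitable fixed $d,\epsilon$.*

The operator-norm condition is what we call near isotropy. Independent uniform columns on the sphere satisfy it with probability tending to one when $n=o(p)$. If $n\to\infty$, it implies the Frobenius condition in part 1. In the range $n^2+\log p=o(s)$, the best TV error then falls from one to zero at $t=\kappa$.

Equation (4) gives $\kappa(1)\approx0.32$. It also gives $\kappa(h)\sim2h/\pi$ as $h\to0$, and $1-\kappa(h)\sim\{3/(2\pi h)\}^{1/3}$ as $h\to\infty$.

Neither side of (2) locates this threshold. Here $a_1=O_{\mathbb P}(n)$, so the left side gives no information beyond $\log K$ of order $n$. When $n=o(sH)$ and $t<1$, every list of $e^{tsH}$ supports has vanishing posterior mass, so the right side diverges (Appendix B.5).

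## 5 Discussion

Components that span many supports behave differently in the two regimes. At fixed model size and high accuracy, they do not improve the leading exponent of a list. With many small effects, they reduce that exponent by the factor $\kappa(h)$, because the noise can conceal the sampling of the smallest coefficients.

Both regimes concern posteriors spread over many supports, so the results do not conflict with selection guarantees that assume concentration on one. The constants in Theorem 1 grow quickly with signal strength. We do not claim that they account numerically for the simulations of Li, Golub and Lu (2026).

Two questions remain. Theorem 2 does not give the shape of the transitions at $K\asymp p^r$. The lower bound in Theorem 3 holds well beyond $n^2=o(s)$, and we do not know whether it is attained there.

## AI use statement

An AI system produced the results, proofs and text. No numerical experiments were run.

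## Appendix A Mixture calculations

We repeatedly use the entropy inequalities
$$
\mathbb E_Qf\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^f,\qquad Q(A)\log\{1/R(A)\}\le\mathrm{KL}(Q\|R)+\log2. \tag{5}
$$

### A.1 Mean-field solution

Sublevel sets of KL are weakly compact and product laws form a closed set, so $Q^*$ exists. Since $\Pi\le P/\mathcal Z$, finite KL to $\Pi$ implies finite second moments. Put $m=\mathbb E_{Q^*}\beta$ and $v=\tau^2/(1+\tau^2)$. Optimizing one factor with the others fixed gives
$$
dQ_j^*\propto\exp\Big\{-\beta_j^2/2+\beta_jX_j^\top\Big(y-\sum_{i\ne j}m_iX_i\Big)\Big\}\,dP_j. \tag{6}
$$
Hence $Q^*\in\mathcal Q_1$. Its active laws $N(\mu_j,v)$ and inclusion probabilities $\alpha_j$ satisfy
$$
\mu_j=v\{X_j^\top(y-Xm)+\alpha_j\mu_j\},\qquad \frac{\alpha_j}{1-\alpha_j}=\frac{\omega}{1-\omega}\frac{\sqrt v}{\tau}e^{\mu_j^2/(2v)}. \tag{7}
$$

### A.2 Sampling components

For a finite measure $\nu\ll\Pi$, define the concave functional $\Phi(\nu)=\int\{1-\log(d\nu/d\Pi)\}\,d\nu$. For a probability law $Q$, the maximum of $\Phi(tQ)$ over $t\ge0$ is $e^{-\mathrm{KL}(Q\|\Pi)}$, attained at that same value of $t$. Therefore
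$$
\Phi(\nu)\le e^{-a_K}\quad\text{whenever $\nu$ is a nonnegative multiple of a member of $\mathcal Q_K$.} \tag{8}
$$
The first lemma is a version of the soft-covering argument of Wyner (1975) and Hayashi (2006).

**Lemma 1 (Sampling).** *Let $q_L$ be the $P$-density of a random nonnegative multiple of a member of $\mathcal Q_J$. Suppose $\bar q=\mathbb Eq_L$ is the density of a probability law $\bar Q$ with $D=\mathrm{KL}(\bar Q\|\Pi)<\infty$. Put*
$$
R_M=\mathbb E\int q_L\log\{1+q_L/(M\bar q)\}\,dP.
$$
*Then $e^{-a_{MJ}}\ge e^{-D}(1-R_M)$. If every $q_L$ integrates to one, the average of $M$ independent copies has expected KL error at most $D+R_M$.*

*Proof.* Let $\hat q$ be that average. By symmetry, and by Jensen's inequality over all copies but the first,
$$
\mathbb E\int\hat q\log(\hat q/\bar q)\,dP=\mathbb E\int q_{L_1}\log(\hat q/\bar q)\,dP\le R_M.
$$
The expected integral of $\log(d\bar Q/d\Pi)$ against $\hat q\,dP$ is $D$. Thus $\mathbb E\Phi(e^{-D}\hat qP)\ge e^{-D}(1-R_M)$. Both claims follow, the first by (8). ∎

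**Lemma 2 (Partial gain).** *Suppose $G\in\mathcal Q_J$ and $g=e^{-\mathrm{KL}(G\|\Pi)}$ exceeds $f=e^{-a_1}$. For $2\le K\le J+1$,*
$$
a_1-a_K\ge(K-1)(g-f)^2/(4J).
$$

*Proof.* Write $G=\sum_lw_lG_l$, $t=(g-f)/2$ and $\rho=(K-1)/J$. Choose a uniform set $A$ of $K-1$ indices, and put $\nu=fQ^*+t\sum_{l\in A}w_lG_l$. The added measure lies between zero and $tG$ and has mean $\rho tG$. Pointwise concavity of $x-x\log x$ gives
$$
\mathbb E\Phi(\nu)-f\ge\rho\{\Phi(fQ^*+tG)-\Phi(fQ^*)\}\ge-\rho t\int\log\frac{d(fQ^*+tG)}{d\Pi}\,dG.
$$
By Jensen's inequality, the integral is at most $\log(f+t)-\log g\le-t$. Now (8) gives $a_1-a_K\ge e^{-a_K}-e^{-a_1}\ge\rho t^2$. ∎

## Appendix B Theoretical results

### B.1 Proof of linear gain

*Proof of Theorem 1.* Take $p\ge2s$. Comparing $Q^*$ with the law concentrated on the empty model gives
$$
\|y-Xm\|^2/2\le\mathbb E_{Q^*}\ell+\mathrm{KL}(Q^*\|P)\le B^2/2+2s.
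$$
By (7), $|\mu_j|\le\tau^2\|y-Xm\|\le C$ and $\alpha_j\le C/p$.

Put $\tilde\beta=\beta-m$ and choose $v<v_1<v_2<1/\lambda<1$. Separating the active and inactive cases gives $\mathbb E_{Q^*}\{\tilde\beta_j^2e^{\tilde\beta_j^2/(2v_1)}\}\le C/p$. Use $e^x\le1+x+x^2e^{|x|}/2$ and $|t\tilde\beta_j|\le v_1t^2/2+\tilde\beta_j^2/(2v_1)$. For every real $t$, these yield
$$
\mathbb E_{Q^*}e^{t\tilde\beta_j}\le1+Cp^{-1}t^2e^{v_1t^2/2}\le1+\epsilon_p(e^{v_2t^2/2}-1),
$$
with $\epsilon_p=O(1/p)$.

For $\epsilon_p\le1$, the function $x\mapsto\log\{1+\epsilon_p(e^{v_2x/2}-1)\}$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. By independence, the last bound therefore also holds with $\tilde\beta_j$ replaced by $u^\top\tilde\beta$, for any unit vector $u$. Integrating over $t\sim N(0,\lambda)$ gives
$$
\mathbb E_{Q^*}e^{\lambda(u^\top\tilde\beta)^2/2}\le1+C/p. \tag{9}
$$

Equation (6) implies $\log(dQ^*/d\Pi)=a_1+\sum_{i<j}X_i^\top X_j\,\tilde\beta_i\tilde\beta_j$. Let $Q\in\mathcal P_K$ have finite divergence, and put $D_k=\mathbb E_{Q_k}\tilde\beta$. Independence within components gives
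$$
\mathrm{KL}(Q\|\Pi)=a_1+\mathrm{KL}(Q\|Q^*)+\frac12\sum_kw_k(\|XD_k\|^2-\|D_k\|^2). \tag{10}
$$
Choose unit vectors $u_k$ with $D_k=\|D_k\|u_k$. For nonnegative $x_k$, we have $\max_ke^{x_k}\le1+\sum_k(e^{x_k}-1)$. Hence (5) and (9) give
$$
\frac\lambda2\sum_kw_k\|D_k\|^2\le\mathbb E_Q\max_k\frac\lambda2(u_k^\top\tilde\beta)^2\le\mathrm{KL}(Q\|Q^*)+\log(1+CK/p).
$$
Substitution in (10) proves the theorem with $c=1-1/\lambda$. ∎

### B.2 Convergence to the staircase

*Proof of Theorem 2, part 1.* A point present with probability $\alpha$ is within TV distance $\alpha^2$ of the Poisson process with the same intensity. The prior law of $\zeta(z)$ therefore converges weakly to $P_\infty$. Since $e^{-\ell}$ is bounded and continuous, $\mathcal Z\to\mathcal Z_\infty>0$ and the posterior law of $\zeta(z)$ converges to $\Pi_\infty$. In particular, $\Pi\le CP$.

**Closedness.** The class $\mathcal C_r$ is convex. Suppose a sequence of its members converges weakly. The total counts and point locations are then tight, so the pinned configurations are tight. The intensities are also tight, since a large $\Lambda(\mathcal X)$ forces a large count with high probability, and $\mathbb E(1-e^{-\Lambda(A)})\le\Pr\{\zeta(A)>0\}$ for every $A$.

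Pass to a subsequence along which $(\xi,\Lambda)$ converges in law. For bounded continuous $f\ge0$, the conditional Laplace functional $\exp\{-\int f\,d\xi-\int(1-e^{-f})\,d\Lambda\}$ is continuous in this pair. The limit thus lies in $\mathcal C_r$. Hence $\mathcal C_r$ is closed and $b_r$ is attained.

**Lower bound.** Consider $Q\in\mathcal P_K$ with bounded divergence along a subsequence, where $K=o(p^{r+1})$. Let $A_k$ index the $r+1$ largest inclusion probabilities of $Q_k$, and let $t_k$ be the smallest of these. The event that $A_k\subseteq S$ for some $k$ has posterior probability at most $CK\omega^{r+1}\to0$. By (5), its $Q$-probability tends to zero. Hence $\sum_kw_kt_k^{r+1}\to0$. The first inequality in (5) also gives $\sum_kw_k\sum_j\alpha_{kj}=\mathbb E_Q|S|=O(1)$.

In each component, keep the $r$ coordinates with largest inclusion probability and replace the others by a Poisson process with the same intensity. The resulting law is in $\mathcal C_r$. Its TV distance from the law of $\zeta(z)$ under $Q$ is at most
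$$
\sum_kw_k\min\Big\{1,t_k\sum_j\alpha_{kj}\Big\}\to0.
$$
These laws are tight by (5), and their limit points belong to $\mathcal C_r$. Data processing and joint lower semicontinuity of KL give $\liminf\mathrm{KL}(Q\|\Pi)\ge b_r$.

**Upper bound.** We show that for each $\varepsilon>0$ there is a fixed $M$ with
$$
\limsup_{p\to\infty}a_{M(p+1)^r}\le b_r+\varepsilon. \tag{11}
$$
Take a minimizer in $\mathcal C_r$. Condition on $\Lambda(\mathcal X)\le B$ and on the absence of points with $|u|>B$. The resulting law $Q_B$ is in $\mathcal C_r$, with intensities restricted to $|u|\le B$. The unnormalized densities increase to the original density as $B\to\infty$. Dominated convergence gives $\mathrm{KL}(Q_B\|\Pi_\infty)\to b_r$.

Fix $B$ and $0<\epsilon<1$. Partition $\mathbb S^{n-1}\times[-B,B]$ into finitely many $\mu$-continuity cells of diameter at most $\epsilon$. Almost surely, neither $\xi$ nor $\Lambda$ charges a $\mu$-null cell. Resample each point from $\mu$ conditioned on its cell, and call the resulting law $Q'$. This operation preserves $P_\infty$, so it does not increase KL to $P_\infty$. It changes the expected loss by at most $C_B\epsilon$, because $|\zeta|$ is dominated by $r+\operatorname{Poisson}(B)$.

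Given $\chi=(\xi,\Lambda)$, the resampled configuration has $P_\infty$-density
$$
\psi_\chi(\zeta)=\sum_{A\subseteq\zeta,\ |A|\le r}g_\chi(A)\prod_{w\in\zeta\setminus A}f_\chi(w).
$$
Here $A$ ranges over the possible sets of resampled pinned points, and $f_\chi=\Lambda(E)/\mu(E)$ on a cell $E$. Both $f_\chi$ and $g_\chi$ are nonnegative, bounded uniformly in $\chi$, and determined by cell memberships. They vanish if a point lies outside the cells of positive mass. Thus $\psi_\chi\le C^{1+|\zeta|}$, and $Q'$ has density $\psi=\mathbb E\psi_\chi$.

For this proof, represent the finite prior as $\beta_j=\gamma_j(\sqrt{1-\epsilon^2}\,\theta_j+\epsilon\tau Z_j)$, with independent $\theta_j\sim N(0,\tau^2)$ and $Z_j\sim N(0,1)$. Let $k(\theta_j,\beta_j)$ be the conditional active density divided by the slab density. This kernel is symmetric, so it is at most $\epsilon^{-1}e^{\theta_j^2/(2\tau^2)}$. Put $\zeta^\theta=\{(X_j,\theta_j):j\in S\}$ and $c_p=\mathbb E\psi(\zeta^\theta)$. For $L=(\chi,\theta)$ with independent entries, define
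$$
q_L(z)=c_p^{-1}\psi_\chi(\zeta^\theta)\prod_{j\in S}k(\theta_j,\beta_j).
$$
Each choice of at most $r$ pinned indices contributes a nonnegative multiple of one member of $\mathcal Q_1$. There are at most $(p+1)^r$ choices.

The law $\bar Q$ in Lemma 1 is the $z$-marginal obtained by weighting the joint prior of $(\theta,z)$ by $\psi(\zeta^\theta)/c_p$. The configuration $\zeta^\theta$ converges in law to $P_\infty$, and $\psi$ is $P_\infty$-almost surely continuous. Every exponential moment of $|S|$ is bounded in $p$, which gives uniform integrability. Hence $c_p\to1$ and, using data processing for the first inequality,
$$
\limsup\mathrm{KL}(\bar Q\|P)\le\mathrm{KL}(Q'\|P_\infty),\qquad \limsup\mathbb E_{\bar Q}\ell\le\mathbb E_{Q'}\ell+C_B\epsilon.
$$
Therefore $\limsup\mathrm{KL}(\bar Q\|\Pi)\le\mathrm{KL}(Q_B\|\Pi_\infty)+C_B\epsilon$.

The density $q_L$ vanishes unless $|\theta_j|\le B$ for all $j\in S$. Thus $q_L\le C^{1+|S|}$ and $R_M\le M^{-1}\mathbb E_PC^{1+|S|}=O(1/M)$, uniformly in $p$. Choosing $B$, then $\epsilon$, then $M$ proves (11) by Lemma 1.

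This completes part 1 for $r\ge1$. For $r=0$, combine (11) with $a_K\le a_1\le a_M+CM/p$ from Theorem 1. ∎

### B.3 Strict decrease

*Proof of Theorem 2, part 2.* Suppose $b_{r+1}=b_r$, and let $Q\in\mathcal C_r$ attain this value. For Borel $A\subseteq\mathcal X$, consider the void event $E=\{\zeta(A)=0\}$, and assume $0<Q(E)<1$. Conditioning on $E$ reweights $(\xi,\Lambda)$ and restricts $\Lambda$ to $A^c$. Hence $Q(\cdot\mid E)\in\mathcal C_r$.

We also have $Q(\cdot\mid E^c)\in\mathcal C_{r+1}$. If $\xi$ meets $A$, the conditioning does not affect $\eta$. Otherwise, give the points of $\eta$ in $A$ independent uniform times in $[0,1]$ and pin the earliest. Given this point and its time $t$, the remaining points are Poisson with intensity $\Lambda|_{A^c}+(1-t)\Lambda|_A$.

The weight of $E$ can therefore be varied in either direction within $\mathcal C_{r+1}$. Put $\phi=\log(dQ/d\Pi_\infty)-b_r$. Differentiating at the minimum gives $\mathbb E_Q(\phi\mathbf 1_E)=0$, and this identity is immediate when $Q(E)\in\{0,1\}$. Since $\mu$ has no atoms, configurations are almost surely simple. Void events are closed under intersection and generate the sigma-field of simple configurations. Thus $\phi=0$ $Q$-almost surely, so $Q\le e^{b_r}\Pi_\infty$ and $\mathbb E_Qe^{\ell}<\infty$.

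For almost every $(\xi,\Lambda)$, the conditional log moment generating function of $Y$ is consequently $O(1+\|t\|^2)$. The sum of its values at $t$ and $-t$ is
$$
2\int\{\cosh(u\,t^\top x)-1\}\,\Lambda(dx,du).
$$
Absolute continuity ensures that $\Lambda$ does not charge $u=0$. This expression therefore grows at least exponentially in some direction unless $\Lambda=0$. Hence $Q(|\zeta|\le r)=1$, and
$$
b_r\ge-\log\Pi_\infty(|\zeta|\le r)>-\log\Pi_\infty(|\zeta|\le r+1)\ge b_{r+1}.
$$
The last step uses $\Pi_\infty(\cdot\mid|\zeta|\le r+1)\in\mathcal C_{r+1}$. This contradiction proves strict decrease for all $r$, and positivity follows. ∎

*Proof of Corollary 1.* Theorem 1 gives the upper bound. Since $a_1\to b_0>b_1$, inequality (11) supplies a member of $\mathcal Q_{M(p+1)}$ for which $g-f$ in Lemma 2 is bounded away from zero. That lemma gives the lower bound. ∎

### B.4 Step heights

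*Proof of Theorem 2, part 3.* Conditioning $\Pi_\infty$ on $|\zeta|\le r$ gives the upper bound.

For the lower bound, we use the Kolmogorov–Rogozin inequality (Esseen, 1966). Suppose each of $m$ independent real variables gives every interval of length $l$ probability at most $1-q$. Then their sum gives every interval of length $l'\ge l$ probability at most $Cl'/(l\sqrt{mq})$.

Let $N=r+m$ with $m\ge C_0N^{2/3}$. This forces $m\ge C_0^3$, and it holds whenever $m\ge C(1+r)^{2/3}$ for a sufficiently large $C$. Put $\rho=A/\sqrt m$. On $\{|\zeta|=N\}$, let $E$ be the event that $\|Y\|\le B$ and no interval of length $2\rho$ contains $m/2$ or more of the values $|u|$. We choose $B$, $A$ and $C_0$ large, in that order.

Under the posterior, given the directions $x$, the vector $Y$ is Gaussian with covariance at most $I_n$ and mean of norm at most $\|y\|$. Choose $B$ so that $\Pi_\infty(\|Y\|>B\mid|\zeta|=N)\le1/8$ for all $N$. Integrating the Gaussian coefficients also gives
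$$
e^{-\|y\|^2/2}(1+\tau^2N)^{-n/2}\le\mathbb E_{P_\infty}(e^{-\ell}\mid|\zeta|=N)\le1. \tag{12}
$$
Put $k=\lceil m/2\rceil-1$. Under the prior, the $N$ values $|u|$ are independent with bounded density. A union bound over the smallest value in the interval shows that the second condition in $E$ fails with probability at most
$$
N\binom Nk(C\rho)^k\le N(CANm^{-3/2})^k\le Ne^{-k}.
$$
By (12), its conditional posterior failure probability is at most $1/8$ for large $C_0$. Hence $\Pi_\infty(E\mid|\zeta|=N)\ge3/4$.

Now take $Q\in\mathcal C_r$ and condition on $(\xi,\Lambda)$ and $|\zeta|=N$. There are at least $m$ unpinned points, and their vectors $ux$ are independent with a common law. If that law gives mass at least $7/8$ to a ball of radius $\rho$, Markov's inequality gives $\Pr(E)\le1/4$. Otherwise, some coordinate gives every interval of length $\rho/\sqrt n$ mass at most $1-1/(8n)$. The Kolmogorov–Rogozin inequality then gives $\Pr(\|Y\|\le B)\le CnB/A\le1/4$.

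The two laws conditional on $|\zeta|=N$ thus have TV distance at least $1/2$, so their squared Hellinger affinity is at most $3/4$. Minimizing over the value of $Q(|\zeta|=N)$ gives
$$
\int_{|\zeta|=N}\big(\sqrt{dQ}-\sqrt{d\Pi_\infty}\big)^2\ge\tfrac14\Pi_\infty(|\zeta|=N).
$$
The sum of the left side over $N$ is at most $\mathrm{KL}(Q\|\Pi_\infty)$, which proves the lower bound. Finally, (12) gives $-\log\Pi_\infty(|\zeta|\ge N)\sim N\log N$. ∎

### B.5 Necessary mixture size

*Proof of Theorem 3, part 1.* Jensen's inequality gives $-\log\mathcal Z\le\mathbb E_P\ell=(\|y\|^2+hn)/2$. Hence
$$
\Pi\le e^{O_{\mathbb P}(n)}P,\qquad a_1\le\mathrm{KL}(P\|\Pi)=O_{\mathbb P}(n). \tag{13}
$$
Fix $m$ with $1-\kappa<m<1-t$. Take $\epsilon>0$ small enough that $1-2\epsilon-m/(1-\epsilon)\ge t+2\epsilon$.

**Components cannot pin too many variables.** The event $E_0=\{\,||S|-s|>\epsilon s\}$ satisfies $\mathbb E\Pi(E_0)=P(E_0)\to0$. Each support outside $E_0$ has prior mass at most $e^{-(1-\epsilon)sH}$. Together with (13), this proves the claim about lists in Section 4.3.

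Given $Q\in\mathcal P_K$, put $A_k=\{j:\alpha_{kj}>\epsilon\}$. Let $E_1$ be the event that $|S\cap A_k|\ge(t+\epsilon)s$ for some $k$ with $|A_k|\le2s/\epsilon$. Then
$$
P(E_1)\le K2^{2s/\epsilon}\omega^{(t+\epsilon)s}\le2^{2s/\epsilon}e^{-\epsilon sH}.
$$
By (13), $\Pi(E_0\cup E_1)\to0$ in probability, uniformly over $Q$.

Call $Q_k$ *diffuse* if $\sum_j\alpha_{kj}\le2s$ and $\sum_j\alpha_{kj}(1-\alpha_{kj})\ge ms$. Every other component gives $E_0\cup E_1$ probability $1-O(1/s)$. Indeed, if $|\sum_j\alpha_{kj}-s|>2\epsilon s$, Chebyshev's inequality applies to $E_0$. In the remaining case, $|A_k|\le2s/\epsilon$ and
$$
\sum_{j\in A_k}\alpha_{kj}\ge(1-2\epsilon)s-\frac{ms}{1-\epsilon}\ge(t+2\epsilon)s,
$$
so Chebyshev's inequality applies to $E_1$.

**A separating statistic.** With $\operatorname{sgn}(0)=1$, define
$$
f_j=\frac{\operatorname{sgn}(\beta_j)\max\{|\beta_j|,\delta\tau\}}{\delta\tau\sqrt s}X_j,\qquad U=\sum_{j\in S}f_j-\frac{y}{\delta\tau\sqrt s}.
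$$
Every summand has $\|f_j\|^2\ge1/s$. Under the joint model (1),
$$
\delta\tau\sqrt s\,U=\sum_j\gamma_j\operatorname{sgn}(\beta_j)(\delta\tau-|\beta_j|)_+X_j-(y-X\beta) \tag{14}
$$
is a sum of independent centered terms. By (4),
$$
\mathbb E\|U\|^2=\delta^{-2}\{h^{-1}+\mathbb E(\delta-|Z|)_+^2\}=\mathbb E(1-|Z|/\delta)_+=1-\kappa. \tag{15}
$$

Now fix $y$ and a diffuse component, and omit $k$ from its inclusion probabilities. For $\vartheta>0$, let $g\sim N_n(0,\vartheta I_n)$ and put
$$
\lambda_j=\frac{\alpha_j(1-\alpha_j)}{\sum_i\alpha_i(1-\alpha_i)},\qquad \psi_j(g)=\mathbb E_{Q_k}\Big[\frac{1-\cos(g^\top f_j)}{1-e^{-\vartheta\|f_j\|^2/2}}\,\Big|\,\gamma_j=1\Big].
$$
Indices with $\lambda_j=0$ are omitted. Set $q=ms(1-e^{-\vartheta/(2s)})$ and $W(g)=q\sum_j\lambda_j\psi_j(g)$. Note that $q\le m\vartheta/2$ and $q\to m\vartheta/2$.

For complex $|\phi|\le1$, we have $|1-\alpha+\alpha\phi|\le\exp\{-\alpha(1-\alpha)(1-\operatorname{Re}\phi)\}$. Diffuseness and $\|f_j\|^2\ge1/s$ give $q\lambda_j\le\alpha_j(1-\alpha_j)(1-e^{-\vartheta\|f_j\|^2/2})$. Hence $|\mathbb E_{Q_k}e^{ig^\top U}|\le e^{-W(g)}$, and averaging over $g$ yields
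$$
\mathbb E_{Q_k}e^{-\vartheta\|U\|^2/2}\le\mathbb E_ge^{-W(g)}. \tag{16}
$$

If $G$ is centered normal and $r=\mathbb E\cos G$, then $\mathbb E(1-\cos G)^2=(1-r)^2(3+2r+r^2)/2\le3(1-r)^2$. Each $\psi_j$ therefore has mean one and variance at most two. It is an even function of $g^\top X_j$, so its centered Hermite expansion starts at degree two. Consequently,
$$
\mathbb EW=q,\qquad \operatorname{Var}W\le2q^2\sum_{i,j}\lambda_i\lambda_j(X_i^\top X_j)^2\le2q^2. \tag{17}
$$

**Arbitrary designs.** Use the test $\Psi=\max\{\mathbf 1_{E_0\cup E_1},1-e^{-\vartheta\|U\|^2/2}\}\in[0,1]$. By (16), (17) and $1-e^{-W}\ge W-W^2/2$, diffuse components have $\mathbb E_{Q_k}\Psi\ge q-3q^2/2$. The other components satisfy this bound for large $s$. Equation (15) controls the posterior expectation of $\Psi$, so
$$
\liminf\mathbb ET_K\ge\frac\vartheta2(m-1+\kappa)-\frac38m^2\vartheta^2.
$$
The maximum over $\vartheta$ is $(m-1+\kappa)^2/(6m^2)$. Letting $m\uparrow1-t$ proves the first assertion.

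**Designs with $p^{-1}\|XX^\top\|_F\to0$.** This condition forces $n\to\infty$, because $\operatorname{tr}(XX^\top)=p$. Expanding the independent sum (14) gives
$$
\operatorname{Var}\|U\|^2\le C\{p^{-2}\|XX^\top\|_F^2+n^{-1}+s^{-1}\}\to0.
$$
For fixed $u\in(1-\kappa,m)$, it follows that $\Pi(\|U\|^2>u)\to0$ in probability.

Let $M=s^{-1}\sum_{j\in S}X_jX_j^\top$ and $E_2=\{\|M\|_F>\epsilon\}$. Under $P$, and under every diffuse component, $\mathbb E\|M-\mathbb EM\|_F^2\le2/s$. Since $\mathbb E_PM=XX^\top/p$, we have $\Pi(E_2)\to0$ in probability. A diffuse component with $\|\mathbb E_{Q_k}M\|_F>2\epsilon$ gives $E_2$ probability $1-O(1/s)$.

For the remaining diffuse components, $\lambda_j\le\alpha_j/(ms)$ and (17) give $\operatorname{Var}W\le2\vartheta^2\epsilon^2$. By (16),
$$
Q_k(\|U\|^2\le u)\le e^{\vartheta u/2}(e^{-q}+2\vartheta\epsilon).
$$
The limit of this bound is arbitrarily small if we choose $\vartheta$ large and then $\epsilon$ small. Every component then gives $E_0\cup E_1\cup E_2\cup\{\|U\|^2>u\}$ probability close to one. Its posterior probability tends to zero in probability, uniformly over $Q$. Hence $T_K\to1$ in probability. ∎

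### B.6 Sufficient mixture size

*Proof of Theorem 3, part 2.* Use the notation of Section 3, and put $\Delta_j=\xi_j\theta_j/\rho_j-\beta_j$ and $D=\widehat Y-X\beta=\sum_j\Delta_jX_j$. Given $z$, the $\Delta_j$ are independent and centered, with $|\Delta_j|\le\gamma_j\tau(d+\epsilon|Z_j|)$. For $Z'\sim N(0,1+\epsilon^2)$, direct calculation gives
$$
V=\frac{vn}{p}XX^\top,\qquad v=h\big[\mathbb E\{|Z'|(d-|Z'|)_+\}+\epsilon^2\big],\qquad \mathbb E\rho_1=\mathbb E\min\{1,|Z'|/d\}.
$$
By (4), we can choose $d<\delta$ close to $\delta$, and then $\epsilon$ small, so that $v<1$ and $\mathbb E\rho_1<t$. Near isotropy gives $V\preceq(1-2c)I_n$ eventually, for a fixed $c>0$.

**The surrogate model is accurate.** We use a martingale embedding, an approach to entropic central limit theorems developed by Eldan, Mikulincer and Zhai (2020). Skorokhod's theorem represents a centered variable $\Delta$ as Brownian motion at a stopping time $\sigma$, with $\mathbb E\sigma=\mathbb E\Delta^2$ and $\mathbb E\sigma^k\le C_k\mathbb E\Delta^{2k}$ for integers $k\ge1$ (Hall and Heyde, 1980, Theorem A.1).

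Apply it independently to each $\Delta_j$ given $z_j$. Unconditionally, the times $\sigma_j$ are independent and satisfy $\mathbb E\sigma_j^k\le C_k\omega\tau^{2k}$. Run the stopped Brownian motions one after another in the directions $X_j$. This gives a continuous martingale with terminal value $D$ and quadratic variation
$$
\Gamma=\sum_j\sigma_jX_jX_j^\top,\qquad \mathbb E\Gamma=V.
$$
Put $A_j=(\sigma_j-\mathbb E\sigma_j)X_jX_j^\top$. Then $\sum_j\mathbb EA_j^2\preceq C\omega\tau^4XX^\top\preceq C(n/s)I_n$. Expanding powers, and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric matrices, gives
$$
\mathbb E\|\Gamma-V\|_F^2\le\frac{Cn^2}{s},\qquad
\mathbb E\operatorname{tr}(\Gamma-V)^4\le3\operatorname{tr}\Big[\Big(\sum_j\mathbb EA_j^2\Big)^2\Big]+\sum_j\mathbb E\operatorname{tr}A_j^4\le\frac{Cn^3}{s^2}.
$$
Thus $E=\{\|\Gamma-V\|_{\mathrm{op}}\ge c\}$ satisfies $n\Pr(E)\le C(n^2/s)^2$.

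Stop the martingale when its quadratic variation reaches operator norm $1-c$. Call the stopped terminal value $D'$ and its quadratic variation $\Gamma'$. They agree with $D$ and $\Gamma$ outside $E$. The stopped complex exponential martingale is bounded, so $\mathbb E\{e^{iu^\top D'+u^\top\Gamma'u/2}\mid z\}=1$ for all $u\in\mathbb R^n$. Given $z$, the mixture of the laws $N_n(D',I_n-\Gamma')$ is therefore exactly $N_n(0,I_n)$.

By (3), the law of $y'-X\beta$ given $z$ is the mixture of the laws $N_n(D,I_n-V)$. All these covariances lie between $cI_n$ and $I_n$. Joint convexity of KL and the Gaussian divergence formula give
$$
\mathrm{KL}\{\operatorname{law}(z,y')\|\operatorname{law}(z,y)\}\le C\,\mathbb E\{\|D-D'\|^2+\|\Gamma'-V\|_F^2\}. \tag{18}
$$
We have $\mathbb E\|D-D'\|^2=\mathbb E\operatorname{tr}(\Gamma-\Gamma')$. On $E$, $\operatorname{tr}\Gamma\le2n+\|\Gamma-V\|_F^2$ and $\|\Gamma'-V\|_F^2\le n$. Hence (18) is at most
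$$
C\{\mathbb E\|\Gamma-V\|_F^2+n\Pr(E)\}=O(n^2/s)\to0.
$$
Let $\bar Q_{y'}=\mathbb E(P_L\mid y')$, which is the law of $z$ given $y'$. Let $\Pi_{y'}$ be the posterior of (1) evaluated at $y'$. The chain rule and Pinsker's inequality give
$$
\mathbb E\,\mathrm{KL}(\bar Q_{y'}\|\Pi_{y'})\to0,\qquad \mathrm{TV}\{\operatorname{law}(y'),\operatorname{law}(y)\}\to0. \tag{19}
$$

**Finitely many labels suffice.** Put $q_L=dP_L/dP$. Unpinned inclusion probabilities are at most $\omega$. Each conditional active density is at most $Ce^{\beta_j^2/(2\tau^2)}$ times the slab density. For $\omega\le1/2$, it follows that
$$
\log q_L(z)\le J:=\sum_j\big[\xi_jH+\gamma_j\{C+\beta_j^2/(2\tau^2)\}+2\omega\big].
$$
The summands are independent, with $\mathbb EJ=\{\mathbb E\rho_1+o(1)\}sH$ and $\mathbb E(J-\mathbb EJ)^4=O(s^2H^4)$. Put $x=(t-\mathbb E\rho_1)sH/4$, so that $\log K\ge\mathbb EJ+3x$ eventually.

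Apply Lemma 1 conditionally on $y'$, and write $\bar q_{y'}=d\bar Q_{y'}/dP$. Since $z$ and $y'$ are independent given $L$,
$$
\mathbb ER_K=\mathbb E\log\Big\{1+\frac{q_L(z)}{K\bar q_{y'}(z)}\Big\}
\le\mathbb E\log\Big\{1+\frac{e^{-x}}{\bar q_{y'}(z)}\Big\}+\mathbb E\log(1+e^{J-\mathbb EJ-2x}).
$$
The first term is at most $e^{-x}$, because $\mathbb E\{1/\bar q_{y'}(z)\}\le1$. The second is at most
$$
e^{-x}+\mathbb E(J-\mathbb EJ-x)_+\le e^{-x}+x^{-3}\mathbb E(J-\mathbb EJ)^4=e^{-x}+O(H/s)\to0.
$$
By Lemma 1 and (19), the constructed mixture has KL error tending to zero in probability when the response has the law of $y'$. The TV bound in (19) transfers this conclusion to $y$. ∎
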